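# Prior-Free Full Surplus Extraction from No-Swap-Regret Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller can take almost all of the surplus from a buyer who runs a mean-based no-regret algorithm, even when values are adversarial [Deng et al., 2019a]. The standard defense against such manipulation is to minimize swap regret. We show that the classical no-swap-regret algorithms, run separately for each value, give up the full surplus as well. These include the algorithms of Blum–Mansour and Stoltz–Lugosi and the fixed-point form of regret matching.

Against $n$ such buyers with adversarial values in $[0,1]$, a non-adaptive mechanism with $O(\frac1\varepsilon\log\frac1\varepsilon\log\frac n\varepsilon)$ options earns the optimal welfare up to $O(\varepsilon)$ per round. More generally, incentive constraints disappear. On any finite space of combinatorial valuations, *every* individually rational allocation and payment rule can be implemented without a prior. This is false against multiplicative weights, so the stronger regret guarantee lets the seller reach outcomes that the weaker algorithm rules out.

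## 1 Introduction

When bidding is delegated to a learning algorithm, the seller's revenue depends on which algorithm is used. Braverman et al. [2018] showed that a mean-based buyer, such as one running multiplicative weights, can be made to pay nearly her whole value. Deng et al. [2019a] obtained the same conclusion with no prior, using $O(\varepsilon^{-3}\log\frac1\varepsilon)$ options for a loss of $O(\varepsilon T)$ over $T$ rounds. Both mechanisms exploit the buyer's reliance on a single historical average for each option.

A no-swap-regret algorithm is more careful. It evaluates each option separately on the rounds in which each other option was played. Without private information this is a complete defense: an opponent can earn no more than by committing to a fixed strategy [Deng et al., 2019b]. The natural way to use such an algorithm in an auction is to run one copy for each value. Mansour et al. [2022] showed that this can leave the opponent some advantage. They bounded the opponent's payoff by what he would earn if he were told the learner's type, which for a seller is the full welfare.

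How much of the buyer's information rent does swap regret actually protect? For the classical algorithms, we show that it protects none.

**Full welfare in the adversarial setting:** We define *conditionally mean-based* strategies and show that the classical no-swap-regret algorithms belong to this class (Proposition 4). Against any number of such buyers, we give a non-adaptive single-item mechanism with revenue $\mathsf{Val}-O(\varepsilon T)$, where $\mathsf{Val}$ is the optimal welfare (Theorem 6). The number of options is nearly linear in $1/\varepsilon$. For the usual versions of these algorithms, the mechanism is deterministic and uses no information about the set of values (Corollary 7).

**Implementation without incentive constraints:** Given $m$ possible valuations and any individually rational rule, the seller can make the buyers report truthfully, and can carry out the rule, in all but an $\varepsilon$ fraction of the rounds (Theorem 8). The number of options exceeds $m$ by only logarithmic factors. In particular, the seller can extract the full welfare of a combinatorial auction.

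**Comparison with other learners:** Some of these rules cannot be implemented against multiplicative weights (Proposition 9). An assumption beyond no swap regret is also necessary, since a different no-swap-regret algorithm holds the seller to the Myerson revenue (Proposition 10).

Our mechanism turns the swap regret guarantee against the buyer. Each report has a password that changes over time, and a wrong guess is fined. Low swap regret forces the buyer to track the password of her own report, so she pays almost no fines. Conditional on anything she plays, every other report then looks heavily fined.

### 1.1 Related Work

Cai et al. [2023] extract the full surplus from several mean-based buyers with i.i.d. values from a known distribution. Okumura [2025] extracts it from any no-regret buyer whose value stays fixed, using an adaptive seller who first learns that value. Our values change every round and our seller never adapts.

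The closest result is Theorem 10 of Mansour et al. [2022]. It gives Bayesian games in which, for some no-swap-regret algorithm run per type, the opponent beats the Stackelberg value by $\Omega(T)$. We show that in auctions their upper bound (their Theorem 11) is attained, without a prior and simultaneously for all the algorithms in our class. Arunachaleswaran et al. [2025] characterize non-manipulability through profile swap regret. Collina et al. [2026] show that two Blum–Mansour learners can be jointly manipulated in a game of complete information. Bidding algorithms that limit the seller to the Myerson revenue appear in Braverman et al. [2018], Kumar et al. [2024] and Zhao [2026].

Our construction draws on three older ideas. Crémer and McLean [1988] extract surplus through side bets on signals correlated with the buyer's type. Here no such signal exists, and the learning dynamics create the correlation. The link between swap regret and calibration goes back to Foster and Vohra [1998, 1999]. Building a scoring rule from elementary bets follows Schervish [1989].

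## 2 Model and Preliminaries

There are $n$ buyers and $T$ rounds. In each round the seller has a finite set of items, and each buyer privately learns a type from a finite set $\mathcal V$. A type $v$ assigns a value $v(S)\in[0,1]$ to each bundle, with $v(\emptyset)=0$. With one item, a type is a number.

**Definition 1.** *The welfare $\mathsf{Val}$ is the sum, over all rounds, of the largest total value attainable by allocating that round's items.*

### 2.1 Mechanism format

In each round the buyers simultaneously choose among $K$ options. A *non-adaptive* mechanism fixes in advance, for each round, a map from option profiles to lotteries over allocations and payments. A null option $\bot$ always allocates nothing and charges nothing. Payments lie in $[0,6]$, so utilities lie in $[-6,1]$ and any two differ by at most $7$.

A *direct rule* maps a profile of reports to a lottery over allocations and payments in $[0,1]$. Some buyers may be absent, in which case they receive and pay nothing. When the reports are types, the rule is *individually rational* if a truthful report has nonnegative expected utility whatever the other buyers do.

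### 2.2 No-swap-regret learner

We work in the experts setting. A *strategy* maps past reward vectors $r_1,\dots,r_{t-1}\in[-6,1]^K$ to a distribution $\pi_t$ over options. Let

$$R_t(i,j)=\sum_{s\le t}\pi_s(i)\big(r_s(j)-r_s(i)\big).$$

We call $j$ a *leader given $i$* at time $t$ if it maximizes $R_t(i,\cdot)$.

**Definition 2.** *A strategy has no swap regret if $\sum_i\max_jR_T(i,j)\le\mathsf{Reg}$ on every reward sequence, where $\mathsf{Reg}=o(T)$.*

Replacing all rewards after round $t$ by zero, and using $R_t(i,i)=0$, gives

$$R_t(i,j)\le\mathsf{Reg}\qquad\text{for all }t,i,j.\tag{1}$$

A mean-based learner avoids options whose overall record is poor. The conditional analogue is that a learner stays in a set of options as long as all of her conditional records point into that set. We write $\bar G$ for the complement of $G$.

**Definition 3** (Conditionally mean-based strategy)**.** *A strategy is conditionally mean-based if $\pi_t$ has full support whenever all past rewards are zero, and for every $\alpha>0$ there is $\gamma(\alpha,T)=o(1)$ with the following property. For any reward sequence, nonempty set $G$ and times $\tau<t$, suppose that*

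*(a) at time $\tau$, for each $j\notin G$, every leader given $j$ lies in $G$;*

*(b) $R_s(i,j)\le-\alpha T$ for all $i\in G$, $j\notin G$ and $\tau\le s<t$.*

*Then $\sum_{\tau<s\le t}\pi_s(\bar G)\le\gamma(\alpha,T)\,T$.*

We call such a strategy *fast* if, for some $e_0>0$ and all large $T$, we have $\mathsf{Reg}\le T^{1-e_0}$ and $\gamma(\alpha,T)\le T^{-e_0}$ whenever $\alpha\ge T^{-e_0}$.

**Proposition 4.** *The following strategies are conditionally mean-based, for any learning rate $\eta$ with $\eta T\to\infty$:*

1. *the reduction of Blum and Mansour [2007], applied to multiplicative weights or to follow-the-regularized-leader with a Euclidean, Tsallis or log-barrier regularizer;*
2. *the exponential-weights algorithm of Stoltz and Lugosi [2005];*
3. *regret matching in fixed-point form [Foster and Vohra, 1999, Hart and Mas-Colell, 2000], playing uniformly while $R=0$ and any stationary distribution afterwards.*

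*With $\eta=\Theta(T^{-1/2})$, the multiplicative-weights version of 1 is fast, as are 2 and 3.*

Appendix B defines these algorithms and proves the proposition. All of them have no swap regret under their usual tunings.

**Private types.** Each buyer keeps one instance of a strategy for each type, and samples her option from the instance of her current type. Different instances may use different strategies. The reward of an option for type $v$ is its expected utility to $v$, given the other buyers' choices in that round. Theorems 6 and 8 and Corollary 7 hold in both of the following settings.

- *Adversarial.* Types are chosen by an adaptive adversary. Every instance is updated in every round, matching the convention in the mean-based definition of Deng et al. [2019a].
- *Stochastic.* Type profiles are drawn independently across rounds from a fixed unknown distribution, which may be correlated across buyers. Here an instance may instead be updated only when its type occurs. It then receives the zero vector in the other rounds.

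All $o(T)$ terms refer to $T\to\infty$ with the other parameters fixed.

## 3 Password Mechanisms

### 3.1 Warm-up: Two values

We first describe the idea informally for one buyer and $\mathcal V=\{1/2,1\}$. The seller offers a price just below each value. Each price has a password in $\{+,-\}$, and the four pairs of passwords occur equally often over time. An option consists of a price and a guess of its password. A wrong guess is fined $4$.

Suppose the high type always takes the high price and guesses correctly. She pays no fines, and she has no swap regret: given her own guess, the password of the low price looks like a fair coin. Two obstacles stand in the way of producing this behavior.

First, she must follow her password promptly. After a long run of correct guesses, she could be wrong for a long time without regret. We therefore insert a ladder of hedged guesses between $-$ and $+$, each justified only in a narrow window of odds. Swap regret then limits how long she can use any guess but the correct one.

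Second, she must not discover the low price. A rarely used guess has almost no conditional record, so from it she would move to whichever option is currently best. We therefore begin with a short training phase that makes her use every guess while the other price is unattractive.

### 3.2 Locking in a report

The construction takes $m\ge2$ reports, parameters $\varepsilon\in(0,1/2]$ and $0<\delta\le\nu\le1$, and two direct rules, called the *training rule* and the *main rule*. Put

$$c=\varepsilon\nu/100,\qquad\beta=\varepsilon\delta/100,\qquad\tau=\lfloor\varepsilon T\rfloor.$$

**Passwords.** Let $L=\lceil200\ln(2m^2)\rceil$. Fix words $z(b)\in\{+,-\}^L$ such that, for any two distinct reports, each of the four sign pairs occurs in at least $L/5$ positions. For random words, each of these fewer than $2m^2$ requirements fails with probability at most $e^{-L/200}$ by Hoeffding's inequality. Hence such words exist.

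**Guesses.** Let $\theta=1+1/L$, let $J$ be the least integer with $\theta^J\ge1/c$, and let $N=2J+1$. For $1\le h\le N$, bet $h$ has odds $\omega_h=\theta^{h-J-1}$ and stake $a_h$. The even-odds bet has stake $a_{J+1}=4$, and every other stake is $a=1/(N\omega_N)$.

Wrongly backing $-$ in bet $h$ costs $a_h$, and wrongly backing $+$ costs $a_h\omega_h$. Guess $l\in\{0,\dots,N\}$ backs $+$ in the bets $h\le l$ and $-$ in the rest. We call guesses $0$ and $N$ *extreme* and the others *intermediate*. The options are $\bot$ and the pairs $(b,l)$ of a report and a guess, so

$$K=m(N+1)+1=O\Big(m\log m\,\log\frac1{\varepsilon\nu}\Big).\tag{2}$$

This number does not depend on $\delta$.

**Timeline.** The training phase $(0,\varepsilon T]$ consists of sessions $0,\dots,N$ in order. Sessions $0$ and $N$ each take a third of it, and the other sessions share the remaining third equally.

The main phase $(\varepsilon T,T]$ consists of $Q=1+\lceil\log_{1.1}(1/\beta)\rceil$ periods, each $1.1$ times as long as the one before. Each period is cut into $L$ equal blocks. The endpoints of these intervals need not be integers.

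In each round the seller applies a rule to the reports, treats buyers who chose $\bot$ as absent, and adds the fine shown in Table 1, where

$$\lambda=\frac1{12N},\qquad\rho=\frac{a\beta}{28N\omega_NLQe^Q}.$$

| Rounds | Rule | Fine $F_t(b,l)$ |
|---|---|---|
| Session $k$ | training | $\rho$ if $l<k$; $\;0$ if $l=k$; $\;\lambda\rho$ if $l>k$ |
| Block $y$ of a period, when $z_y(b)=+$ | main | $\sum_{h>l}a_h$ |
| Block $y$ of a period, when $z_y(b)=-$ | main | $\sum_{h\le l}a_h\omega_h$ |

Table 1: The password mechanism. The null option is never fined.

Every fine is at most $5$. In the main phase the *correct* guess, which is $N$ for $+$ and $0$ for $-$, pays no fine. Every guess pays at least $4$ on one of the two signs.

The next lemma concerns a single instance, where $w_t\in\{0,1\}$ indicates whether it is updated in round $t$. For $\kappa\in(0,1]$ and $\Delta\ge1$, call $w$ *$(\kappa,\Delta)$-even* if $\big|\sum_{t\in I}w_t-\kappa|I|\big|\le\Delta$ for every real interval $I\subseteq(0,T]$.

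**Lemma 5.** *Let $u_t(b)\in[-1,1]$ be arbitrary, except that some report $b^*$ satisfies*

- *$u_t(b^*)\ge\nu$ and $u_t(b^*)\ge u_t(b)+\delta$ for all $b\ne b^*$ and $t\le\tau$;*
- *$u_t(b^*)\ge0$ for all $t>\tau$.*

*Let $w$ be $(\kappa,\Delta)$-even. Suppose a conditionally mean-based no-swap-regret strategy receives the rewards*

$$r_t(b,l)=w_t\big(u_t(b)-F_t(b,l)\big),\qquad r_t(\bot)=0.$$

*Let $G$ be the set of options with report $b^*$, and let $\gamma=\gamma(\beta\kappa/N,T)$. There is a fixed polynomial $\mathsf P$ in $m,1/\varepsilon,1/\delta$ such that, if $\mathsf{Reg}+\Delta+\gamma T\le\kappa T/\mathsf P$, then*

$$\sum_{t>\tau}\pi_t(\bar G)\le\gamma T\qquad\text{and}\qquad\sum_tw_t\langle\pi_t,F_t\rangle\le\varepsilon T.$$

The proof is in Appendix A. The lemma allows another report to be far better than $b^*$ throughout the main phase. It holds for every sequence $u$, so it applies however the other buyers behave.

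An instance that is always updated has $\kappa=\Delta=1$. Now consider an instance updated only on its own rounds in the stochastic setting, and let $\kappa>0$ be the probability of its type. Hoeffding's inequality and a union bound over intervals give $\Delta=O(\sqrt{T\log T})$ with probability $1-o(1)$. In both cases the condition on $T$ eventually holds, and the exceptional event changes the expectations below by only $o(T)$.

### 3.3 Extracting full welfare for $\mathcal V\subseteq[0,1]$

**Theorem 6.** *Suppose $n$ buyers with values in a finite set $\mathcal V\subseteq[0,1]$ run conditionally mean-based no-swap-regret strategies. For every constant $\varepsilon\in(0,1/2]$, there is a non-adaptive mechanism with $O(\frac1\varepsilon\log\frac1\varepsilon\log\frac n\varepsilon)$ options whose expected revenue is at least*

$$\mathbb E[\mathsf{Val}]-5\varepsilon T-o(T).$$

*The mechanism is drawn at random before the first round. Its distribution depends only on $n,\varepsilon,T$ and an upper bound $H$ on $|\mathcal V|$.*

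*Proof.* By decreasing $\varepsilon$, we may assume that $m=1/\varepsilon$ is an integer. Draw $\sigma$ uniformly from $[0,\varepsilon)$, and let the reports be the grid $\{\sigma,\sigma+\varepsilon,\dots,\sigma+(m-1)\varepsilon\}$.

The training rule picks a uniformly random buyer and a uniformly random grid price $p$. It sells to her at $p$ if her report is at least $p$. The main rule is a first-price auction. Set

$$\xi=\varepsilon^2/H,\qquad\nu=\varepsilon^2/n,\qquad\delta=\varepsilon\xi/n.$$

The bound on the number of options follows from (2).

Call a value *borderline* if its distance from the grid is less than $\xi$. Each value is borderline with probability at most $2\xi/\varepsilon$. So with probability at least $1-2\varepsilon$, no value in $\mathcal V$ is borderline. Condition on such a $\sigma$.

Fix a buyer and a value $v\ge2\varepsilon$, and let $b^*\ge v-\varepsilon$ be the largest grid point below $v$. Her utility in training, before fines, is

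$$u_t(b)=\frac\varepsilon n\sum_{p\le b}(v-p),$$

where $p$ ranges over the grid. Any other report omits a term that is at least $\xi$ or includes a term that is at most $-\xi$, so it loses at least $\delta$. Also $u_t(b^*)\ge\frac\varepsilon n(v-\sigma)\ge\nu$. In a first-price auction, the bid $b^*\le v$ has nonnegative utility. Lemma 5 therefore applies.

Sum its conclusion over all buyers and values. In expectation, there are only $o(T)$ main rounds in which a buyer with value $v\ge2\varepsilon$ fails to bid her $b^*$. In every other main round, the revenue is at least the highest value minus $2\varepsilon$. Training loses at most $\varepsilon T$, and the event that some value is borderline loses at most $2\varepsilon T$ in expectation. $\square$

**Corollary 7.** *If the strategies are fast, the mechanism in Theorem 6 can be taken to be deterministic and to depend only on $n,\varepsilon,T$.*

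*Proof.* Take $\sigma=\xi=1/\log T$. For large $T$, every multiple of $\varepsilon$ has distance at least $\xi$ from the grid. Every other element of $\mathcal V$ has a fixed positive distance from the multiples of $\varepsilon$. So eventually no value is borderline.

By (2), $K$ is unchanged. Both $\mathsf P$ and $N/(\beta\kappa)$ are now polylogarithmic in $T$, so a fast strategy satisfies the condition of Lemma 5 for large $T$, with $\gamma=o(1)$. The rest of the proof is the same. $\square$

### 3.4 Implementing an arbitrary rule

Now let $\mathcal V$ be a known set of $m\ge2$ types, none identically zero. Let $\zeta$ be the least distance, in the maximum norm, between two elements of $\mathcal V\cup\{0\}$.

**Theorem 8.** *For every individually rational direct rule on $\mathcal V$ and every constant $\varepsilon\in(0,1/2]$, there is a non-adaptive mechanism with $O(m\log m\log\frac{nm}{\varepsilon\zeta})$ options with the following guarantees against conditionally mean-based no-swap-regret buyers.*

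1. *In expectation, in all but $\varepsilon T+o(T)$ rounds, every buyer reports her true type and the rule is applied to these reports.*
2. *The expected total of all fines is at most $\varepsilon T+o(T)$.*

*Proof.* For each pair in $\mathcal V\cup\{0\}$, choose a bundle on which they differ by at least $\zeta$. This gives a family $\mathcal S$ of at most $m^2$ bundles.

The training rule picks a buyer, a bundle $S\in\mathcal S$ and a price $p\in[0,1]$, all uniformly at random. It sells $S$ at price $p$ if her report $b$ has $b(S)\ge p$. The utility of type $v$ is

$$u_t(b)=\frac1{2n|\mathcal S|}\sum_{S\in\mathcal S}\Big(v(S)^2-\big(v(S)-b(S)\big)^2\Big).$$

Being absent gives the same utility as $b=0$. So truthful reporting satisfies the training hypothesis of Lemma 5 with $\nu=\delta=\zeta^2/(2nm^2)$.

Use the given rule as the main rule. Individual rationality is exactly the remaining hypothesis. Apply the construction with $\varepsilon/(nm)$ in place of $\varepsilon$, and sum the two conclusions of Lemma 5 over the $nm$ instances. The second sum bounds the expected fines because the instance of the current type always has $w_t=1$. $\square$

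In particular, take the rule that chooses a welfare-maximizing allocation and charges each buyer her reported value for her bundle. After rescaling $\varepsilon$, this gives expected revenue $\mathbb E[\mathsf{Val}]-\varepsilon T-o(T)$ in any combinatorial auction on $\mathcal V$.

## 4 Other Learners

In this section there is one buyer and one item, and every instance is updated in every round. The mechanism is non-adaptive, with a number of options independent of $T$. We condition on any randomness used to choose it.

### 4.1 Multiplicative weights

Let $\mathcal V=\{1/2,1\}$. Consider the rule that always allocates the item, gives it free to the low type, and charges $1$ to the high type. Theorem 8 implements it with $O(\log\frac1\varepsilon)$ options. Let $U(v)$ be the buyer's total expected utility when her value is always $v$. Implementing the rule gives $U(1/2)\ge T/2-O(\varepsilon T)$ and $U(1)\le O(\varepsilon T)$, which is impossible against multiplicative weights.

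**Proposition 9.** *If the buyer runs multiplicative weights for each value, tuned to have no regret, then $U(1)\ge U(1/2)-o(T)$ in every mechanism.*

*Proof.* Let $X_i(v)$ be the total utility of option $i$ to value $v$. We use the standard fact that multiplicative weights has nonnegative regret. By Jensen's inequality, $\eta\langle\pi_t,r_t\rangle\le\ln\sum_i\pi_t(i)e^{\eta r_t(i)}$. The right side telescopes to $\ln(\frac1K\sum_ie^{\eta X_i(v)})\le\eta\max_iX_i(v)$. Hence

$$U(1/2)\le\max_iX_i(1/2)\le\max_iX_i(1)\le U(1)+o(T).\qquad\square$$

### 4.2 Multi-scale algorithms

Dagan et al. [2024] and Peng and Rubinstein [2024] obtain no swap regret in a different way. Let $T=M^d$, with $M,d\to\infty$. For $1\le\ell\le d$, copy $\ell$ of multiplicative weights restarts every $M^\ell$ rounds. It is updated every $M^{\ell-1}$ rounds with the average reward of those rounds. The strategy plays the uniform mixture of the $d$ copies.

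Their telescoping argument shows that the conditionally mean-based hypothesis cannot be dropped from our theorems. Let $\mathsf{Mye}(\mathcal D)$ be the optimal revenue from a single sale to a rational buyer with value drawn from $\mathcal D$.

**Proposition 10.** *If the buyer runs this strategy for each value, and her values are i.i.d. from $\mathcal D$, then every mechanism has expected revenue at most $T\cdot\mathsf{Mye}(\mathcal D)+o(T)$.*

*Proof.* Cut time into consecutive intervals of length $M^\ell$, and let $B_\ell(v)$ be the total utility of playing the best fixed option in each. Copy $\ell$ earns $U_\ell(v)\ge B_\ell(v)-O(T\sqrt{\log K/M})$. Therefore

$$\frac1d\sum_{\ell=1}^d\big(B_{\ell-1}(v)-U_\ell(v)\big)\le\frac{B_0(v)-B_d(v)}d+o(T)=o(T).$$

On each interval of length $M^{\ell-1}$, copy $\ell$ plays a fixed distribution, so it effectively faces the average menu of that interval. The left side is thus the buyer's total shortfall from best responding to these menus.

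Fix one such menu, with utilities $u(i)$ for value $v$ and payments $p_i$. Let $j$ be the best option for $v$ after all payments are multiplied by $1-x$, where $0<x<1$. For every option $i$ we have $u(j)+xp_j\ge u(i)+xp_i$, so $p_i\le p_j+(\max u-u(i))/x$. Also $(1-x)\mathbb E_v[p_j]\le\mathsf{Mye}(\mathcal D)$. Summing, the revenue is at most $T\,\mathsf{Mye}(\mathcal D)/(1-x)+o(T)/x$. Let $x\to0$ slowly. $\square$

The ratio of welfare to Myerson revenue can be arbitrarily large. Two no-swap-regret algorithms can therefore yield revenues that differ by an arbitrarily large factor.

## 5 Conclusion

Against the classical no-swap-regret algorithms run type by type, a prior-free seller can implement any individually rational rule. Our analysis leaves three cases open. It assumes full feedback, and the exploration in bandit algorithms might reveal other passwords. For adversarial values, it requires every instance to be updated in every round. Finally, password mechanisms are not critical in the sense of Braverman et al. [2018], since they threaten fines above the buyer's value, although they collect little in fines. It would be interesting to know how much a critical mechanism can earn from these buyers.

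# Appendix

## A Proof of Lemma 5

Write $W=\kappa T$ and $E=\mathsf{Reg}+\Delta+\gamma T$, and abbreviate the option $(b^*,k)$ to $k$. The *mass* of an option $i$ on a set of rounds is the sum of $w_t\pi_t(i)$ over those rounds.

We write $O^*(E)$ for a quantity bounded by $E$ times a fixed polynomial in $m,1/\varepsilon,1/\delta$, uniformly in time. Since $\omega_N\le2/c$ and $e^Q\le e^2\beta^{-11}$, the number $1/\rho$ is bounded by such a polynomial. We choose $\mathsf P$ so that each $O^*(E)$ term below is at most $\rho W$. Note that $\rho\le\beta/N\le\delta/2$ and $\beta\le c\le1/100$.

### A.1 Training gives every guess a record

In a training round with $w_t=1$, every option in $G$ beats every option outside $G$ by at least $\delta-\rho\ge\delta/2$. It beats $\bot$ by at least $\nu/2$.

This has two consequences. First, by (1), the training mass outside $G$ is $O^*(E)$. Second, condition (a) of Definition 3 holds at time $\tau$. Indeed, $\pi_t$ has full support in the first round with $w_t=1$, so every option $j$ has positive training mass. Hence $R_\tau(j,i)>R_\tau(j,j')$ for all $i\in G$ and $j'\notin G$.

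Let $\mu_k(l)$ be the mass of option $l$ in session $k$, and let $t$ be the last round of that session. If $l>k$, then $l$ and $k$ had equal fines in all earlier sessions, so

$$R_t(l,k)=\lambda\rho\,\mu_k(l).$$

If $l<k$, the only session in which $l$ had a lower fine than $k$ is session $l$, so

$$R_t(l,k)\ge\rho\,\mu_k(l)-\lambda\rho\,\mu_l(l).$$

The sum $\sum_l\mu_l(l)$ is at most $\varepsilon W+\Delta$. Applying (1) and summing over $l\ne k$ gives

$$\sum_{l\ne k}\mu_k(l)\le\frac{\varepsilon W}{12N}+O^*(E).$$

The total mass in session $k$ is at least $\varepsilon W/3-\Delta$ if $k$ is extreme, and at least $\varepsilon W/(3N)-\Delta$ otherwise. So $\mu_k(k)$ is at least $\varepsilon W/4-O^*(E)$ in the first case and $\varepsilon W/(4N)-O^*(E)$ in the second. Multiplying by the advantages $\delta/2$ and $\nu/2$, we obtain, for $j\notin G$,

$$R_\tau(k,j)\le O^*(E)-\begin{cases}12\beta W/N&k\text{ intermediate},\\12\beta W&k\text{ extreme},\ j\ne\bot,\\12cW&k\text{ extreme},\ j=\bot.\end{cases}\tag{3}$$

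### A.2 Swap regret forces correct guesses

Let $M_k^+(t)$ and $M_k^-(t)$ be the masses of option $k$ on the rounds of $(\tau,t]$ in which the password of $b^*$ is $+$ and $-$, respectively.

Guesses $k$ and $k+1$ differ only in bet $k+1$. So the main phase contributes $a_{k+1}(M_k^+-\omega_{k+1}M_k^-)$ to $R_t(k,k+1)$. Likewise, it contributes $a_k(\omega_kM_k^--M_k^+)$ to $R_t(k,k-1)$. Training contributes at least $-\rho(\varepsilon W+\Delta)$ to each. All stakes are at least $a$. With $\chi=2\rho W/a$, inequality (1) therefore gives, at all times,

$$M_k^+\le\omega_{k+1}M_k^-+\chi\quad(k<N),\qquad\qquad\omega_kM_k^-\le M_k^++\chi\quad(k>0).\tag{4}$$

*Intermediate guesses.* Let $Z=\max(M_k^+,\omega_kM_k^-)$, which starts at zero. During a block, one of $M_k^+$ and $M_k^-$ stays constant. Since $\omega_{k+1}=\theta\omega_k$, (4) shows that a block takes $Z$ to at most $\theta Z+\chi$. There are $LQ$ blocks and $\theta^{LQ}\le e^Q$, so $Z\le LQe^Q\chi$ throughout. Since $1/\omega_k\le\omega_N$,

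$$M_k^++M_k^-\le2\omega_NLQe^Q\chi=\frac{\beta W}{7N}.\tag{5}$$

*Extreme guesses.* Since $\omega_1=1/\omega_N\le c$, (4) gives

$$M_N^-\le cM_N^++\chi,\qquad M_0^+\le cM_0^-+\chi.$$

Add these two bounds to (5) for the $N-1$ intermediate guesses, and use $2\chi\le\beta W/(7N)$. The mass on $(\tau,t]$ of the options in $G$ other than the correct guess is then at most

$$c\kappa(t-\tau)+\beta W/7+O^*(E).\tag{6}$$

### A.3 The buyer stays in $G$

We prove by induction on $t\ge\tau$ that

$$\sum_{\tau<s\le t}\pi_s(\bar G)\le\gamma T\qquad\text{and}\qquad R_t(k,j)\le-\beta W/N\quad\text{for all }k\in G,\ j\notin G.\tag{7}$$

The first inequality is trivial at $t=\tau$. For $t>\tau$ it follows from Definition 3 with $\alpha=\beta\kappa/N$: condition (a) was shown in A.1, and condition (b) is the second inequality at earlier times. It remains to deduce the second inequality at time $t$ from the first.

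If $k$ is intermediate, then (3) and (5) give

$$R_t(k,j)\le-12\beta W/N+\beta W/N+O^*(E)\le-\beta W/N.$$

Now let $k$ be extreme. Let $x_s=1$ if $k$ is the correct guess for $b^*$ in round $s$, and $x_s=0$ otherwise. In either case, $|\pi_s(k)-x_s|$ is at most the probability of playing anything other than $b^*$ with its correct guess. By (6) and the first inequality of (7),

$$\sum_{\tau<s\le t}w_s|\pi_s(k)-x_s|\le c\kappa(t-\tau)+\beta W/7+O^*(E).$$

When $x_s=1$, option $k$ is not fined, so $r_s(k)\ge0$. Rewards in round $s$ differ by at most $7w_s$. Hence

$$R_t(k,j)-R_\tau(k,j)\le\sum_{\tau<s\le t}x_sr_s(j)+7c\kappa(t-\tau)+\beta W+O^*(E).\tag{8}$$

If $j=\bot$, the sum in (8) vanishes. Then (3) gives

$$R_t(k,\bot)\le-5cW+\beta W+O^*(E)\le-\beta W.$$

Otherwise $j=(b,l)$ with $b\ne b^*$. By the choice of passwords, at most $3L/5$ blocks of a period have $x_s=1$. At least $L/5$ blocks have $x_s=1$ together with a password for $b$ on which $l$ loses the even-odds bet. Since $u_s(b)\le1$, a complete period of length $\ell$ contributes at most

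$$\kappa\ell\Big(\frac35-\frac45\Big)+O^*(E)=-\frac{\kappa\ell}5+O^*(E)$$

to the sum in (8).

Now let $\ell$ be the length of the period containing $t$ (the first period if $t=\tau$), and let $S$ be the total length of the earlier periods. The first period has length at most $1.1^{-(Q-1)}T\le\beta T$. By geometric growth, $\ell\le\beta T+S/10$. Using $7c\le0.07$, the first two terms on the right of (8) total at most

$$\kappa\big(-S/5+\ell+0.07(S+\ell)\big)+O^*(E)\le2\beta W+O^*(E).$$

With (3), this gives $R_t(k,j)\le-9\beta W+O^*(E)\le-\beta W$. This completes the induction, and (7) at $t=T$ is the first claim of the lemma.

For the second claim, the fines in training total at most $\rho(\varepsilon W+\Delta)$. In the main phase, the correct guess for $b^*$ pays nothing and every other option pays at most $5$. By (6) and (7), all fines together total at most

$$\rho W+5(cW+\beta W/7)+O^*(E)\le8cW\le\varepsilon T.\qquad\square$$

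## B Proof of Proposition 4

Each algorithm chooses rates $q(i,j)\ge0$ as a function of $R=R_{t-1}$, and plays a distribution $\pi_t$ that is stationary for these rates. In particular, the flows across any cut balance:

$$\sum_{j\notin G}\pi_t(j)\sum_{i\in G}q(j,i)=\sum_{i\in G}\pi_t(i)\sum_{j\notin G}q(i,j).\tag{9}$$

Let $g(i,j)=\max_kR(i,k)-R(i,j)$. Since $R(i,i)=0$, we have $g(i,j)\ge-R(i,j)$. The rates are listed in Table 2. In the Blum–Mansour rows, $q(i,\cdot)$ is the output of the base learner that receives the rewards $\pi_t(i)r_t$, and $\mu_i$ normalizes it to a distribution.

| Algorithm | Rate $q(i,j)$ |
|---|---|
| Blum–Mansour, multiplicative weights | $e^{-\eta g(i,j)}/\mu_i$, with $1\le\mu_i\le K$ |
| Blum–Mansour, Tsallis ($d>1$) or log-barrier ($d=1$) | $(\mu_i+\eta g(i,j))^{-d}$, with $1\le\mu_i\le K^{1/d}$ |
| Stoltz–Lugosi | $e^{\eta R(i,j)}$ |
| Blum–Mansour, Euclidean | $\max(\mu_i-\eta g(i,j),0)$, with $1/K\le\mu_i\le1$ |
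| Regret matching | $\max(R(i,j),0)$ |

Table 2: Rates of the classical algorithms, up to a constant rescaling of $\eta$.

The ranges of $\mu_i$ hold because a leader has probability between $1/K$ and $1$. Each algorithm plays uniformly while all past rewards are zero.

Assume (a) and (b) of Definition 3. For $j\notin G$, let $\phi(j)\in G$ be a leader given $j$ at time $\tau$. Let $y_s=\sum_{\tau<s'\le s}\pi_{s'}(\bar G)$. The difference between two entries of $R(j,\cdot)$ changes by at most $7\pi_{s'}(j)$ in round $s'$. So at time $s$,

$$g(j,\phi(j))\le7y_s.\tag{10}$$

**The first three rows.** Take $\psi(x)=e^{-x}$ for the exponential rates and $\psi(x)=(1+x)^{-d}$ for the power rates. In each case $(1+x)\psi(x)$ is nonincreasing on $x\ge0$, and

$$q(i,j)\ge\psi(\eta g(i,j))/K,\qquad\qquad q(i,j)\le\psi(-\eta R(i,j))\quad\text{when }R(i,j)\le0.$$

Combining (9), (10) and (b), for $\tau<s\le t$ we get

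$$\pi_s(\bar G)\le K^2\,\frac{\psi(\eta\alpha T)}{\psi(7\eta y_{s-1})}.\tag{11}$$

If $7y_{s-1}\le\alpha T$, the monotonicity of $(1+x)\psi(x)$ turns this into

$$y_s-y_{s-1}\le K^2\,\frac{1/\eta+7y_{s-1}}{\alpha T}.$$

If $7y_{s-1}>\alpha T$, the same bound holds because its right side exceeds $1$. Thus $1/\eta+7y_s$ grows by a factor of at most $1+7K^2/(\alpha T)$ per round, and

$$y_t\le\frac{e^{7K^2/\alpha}}{7\eta}=o(T).$$

For the exponential rates we can say more. Suppose $K^2e^{-\eta(\alpha T-7)}\le1/T$. Then (11) gives $y_s\le(s-\tau)/T\le1$ by induction, so we may take $\gamma=1/T$. With $\eta=\Theta(T^{-1/2})$, this applies to all $\alpha\ge T^{-1/4}$ once $T$ is large.

**The last two rows.** Condition (b) gives $q(i,j)=0$ for $i\in G$ and $j\notin G$. This holds always for regret matching, and as soon as $\eta\alpha T\ge1$ in the Euclidean case. So the right side of (9) is zero.

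Suppose $y_{s-1}=0$. Then for $j\notin G$, the row $R(j,\cdot)$ has not changed since time $\tau$. By (a), $\phi(j)$ is a leader given $j$ and $j$ itself is not. Hence $g(j,\phi(j))=0$ and $R(j,\phi(j))>0$, so $q(j,\phi(j))>0$ for both algorithms. Equation (9) now forces $\pi_s(\bar G)=0$. By induction, we may take $\gamma=0$.

Finally, with $K$ fixed and $\eta=\Theta(T^{-1/2})$, the standard bound $\mathsf{Reg}=O(\sqrt T)$ holds for Blum–Mansour with multiplicative weights, for Stoltz–Lugosi, and for regret matching; see the papers cited in the proposition. These strategies are therefore fast, with $e_0=1/4$. $\square$
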